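\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Weak-to-Strong Generalization for Every Gaussian Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
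\maketitle

\begin{abstract}
Most theories of weak-to-strong generalization fix a training rule for the student and compute its error. We determine the error of the best student. Consider binary classification with Gaussian features, an arbitrary covariance and an arbitrary linear concept, where $n$ of $m$ inputs are labeled by a noisy teacher that has correlation $\gamma$ with the truth. Up to universal constants, the optimal loss among all rotation-equivariant learners is an explicit minimum cut determined by the spectrum, the concept, $m$ and $\gamma^2 n$. This gives a necessary and sufficient condition for weak supervision to yield a perfect student. The upper bound also holds for nonlinear teachers whose errors are systematic but diffuse. In the bi-level ensemble of \citet{WS} we find the exact threshold over all such students, which can lie polynomially below the threshold of minimum-norm interpolation. Under a power-law spectrum, the concept along the $k$th eigenvector needs $k/\gamma+1/\gamma^2$ weak labels. The main tool is a localization inequality for sample eigenvectors that makes no assumption on the spectrum.
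\end{abstract}

\section{Introduction}

\citet{Burns} asked how much of a strong model's ability can be elicited by a supervisor that is often wrong. They found that plain finetuning on weak labels recovers part of the gap between teacher and student, and that bootstrapping and an auxiliary confidence loss can recover more. \citet{WS} proved an extreme form of the phenomenon. In a Gaussian model whose covariance has two distinct eigenvalues, a minimum-norm interpolating (MNI) student can become perfect while its teacher tends to random guessing, although the student is able to represent the teacher. They also located the number of weak labels below which this student fails.

When one training rule fails, we do not learn whether the supervision was too weak or the rule was wasteful. So we ask: given the strong model's features and the quality of the teacher, what is the best that \emph{any} student can do? We first review the closest work.

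\vskip3pt
\textbf{Theory of weak-to-strong generalization.}
\citet{Charikar} and \citet{Lang} explain the student's gain through misfit and expansion. Risk formulas are known for least-squares and ridge students \citep{Ildiz,Dong,Moniri,Zeinalpour} and for random feature students \citep{Medvedev,Oliveira,WuChen}. \citet{Dang} study distillation from a teacher's predictions on fresh inputs. These papers analyze specified training rules. \citet{WuChen} show that a ridge student can reach the minimax exponent of a smoothness class, and \citet{LiCai} give matching bounds on the clean labels needed to choose among teachers. We know of no result giving the optimal student error for a given covariance and concept.

\vskip3pt
\textbf{Benign overfitting and instance-wise comparisons.}
\citet{BLLT} and \citet{TB} analyze MNI and ridge regression for general spectra. \citet{MNS} show that classification can succeed where regression fails. Recent work compares regression methods on each instance, showing that gradient descent dominates ridge \citep{WuBartlett} and that principal component regression dominates monotone spectral filters \citep{Kim}. Our benchmark contains all these methods, along with nonlinear learners and learners that use unlabeled data. One version of our student thresholds coefficients \citep{DJ} in a sample eigenbasis, an idea studied for regression by \citet{SilinFan}.

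\vskip3pt
\textbf{Equivariance and sample eigenvectors.}
Rotation invariance was used for lower bounds by \citet{Ng}. \citet{Wahl} proved an equivariant Cram\'er--Rao inequality for principal subspaces, expressed through doubly substochastic matrices. Our lower bound adapts that idea to labeled data and nonlinear predictors. The corresponding perturbative upper bounds assume a relative eigenvalue condition \citep{ReissWahl}, and the exact separation theorem of \citet{BS} is asymptotic. We need a bound with neither restriction. Our proof draws on the barrier method \citep{BSS,SV} and on the martingale analysis of resolvents by \citet{ChengMontanari}.

\subsection{Contributions}

We show that one explicit quantity, a minimum cut, equals the optimal loss up to universal constants (Theorem~\ref{thm:main}). The result is non-asymptotic and needs no sparsity, eigengap or decay assumption. It says that $m$ weak labels of correlation $\gamma$ are worth $\gamma^2m$ labels of constant quality together with $m$ unlabeled inputs.

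The optimum is attained in two stages. An averaging classifier is fitted to the labels, and a student is distilled from its logits (Theorem~\ref{thm:upper}). Further rounds of bootstrapping or other losses can improve on this by at most a constant factor. When the cut is robustly close to its largest value, every student is uncorrelated with the truth (Theorem~\ref{thm:chance}). We evaluate the cut for the bi-level ensemble and for power laws (Corollaries~\ref{cor:bilevel} and~\ref{cor:power}).

\section{Preliminaries and setup}

We describe the learners in Section~\ref{sec:task}, the data and teachers in Section~\ref{sec:data}, and our student in Section~\ref{sec:alg}. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants unless we say otherwise.

\subsection{Weak-to-strong setup}\label{sec:task}

A \emph{learner} receives $m$ independent inputs in $\R^d$, where $d\ge2$. A teacher has labeled $n$ of them, $1\le n\le m$. The learner may be randomized, and it returns an arbitrary measurable classifier $\hat f:\R^d\to[-1,1]$. The case $n=m$ is a student trained on weak labels. The case $n\ll m$ includes entire pipelines that fit a weak model to $n$ labels and let it supervise a student on the other inputs.

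\begin{definition}[Equivariance]
A learner is equivariant if, for every orthogonal $U$, replacing each input $x_a$ by $Ux_a$ changes the law of its output to that of $\hat f\circ U^\top$.
\end{definition}

Examples are MNI, max-margin classification, dot-product kernel methods, and networks trained by gradient descent from a fully connected first layer with iid Gaussian weights. The loss may be any function of the network's outputs, so confidence losses are included. Any chain of such teachers and students is again equivariant.

Equivariance expresses that the eigenvectors of the covariance are unknown. Any learner becomes equivariant if it first applies a uniformly random rotation. Our lower bounds therefore hold for \emph{all} learners when the eigenbasis is uniformly random.

\subsection{Data model}\label{sec:data}

\textbf{Covariates.}
Inputs are $x\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. In the analysis we work in an eigenbasis, so $\Sigma=\Lambda$ is diagonal and $x=\Lambda^{1/2}g$ with $g\sim N(0,I_d)$. The true label is $\sgn\ip{\theta}{g}$ for a unit vector $\theta$, called the concept.

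\vskip3pt
\textbf{Loss.}
For a classifier $f$, put
\[
\nu(f)=\sqrt{\pi/2}\;\E[f(x)g],\qquad \cL(f)=1-\ip{\nu(f)}{\theta}.
\]
The truth has loss $0$ and random guessing has loss $1$. A linear classifier with test error $\mathrm{err}$ has $\cL=1-\cos(\pi\,\mathrm{err})$. For any $\pm1$-valued classifier, $\cL=\sqrt{2\pi}\,\E[|\ip\theta g|\one\{f\text{ errs}\}]$, so $\mathrm{err}^2\lesssim\cL\lesssim\sqrt{\mathrm{err}}$. Thus the loss vanishes exactly when the test error does.

\vskip3pt
\textbf{Teachers.}
The \emph{noisy teacher} with correlation $\gamma\in(0,1]$ gives the label
\[
y=\sgn\big(\gamma\ip\theta g+\sqrt{1-\gamma^2}\,\xi\big),
\]
with a fresh $\xi\sim N(0,1)$ for each input. Its accuracy tends to $1/2$ as $\gamma\to0$, and $\gamma=1$ gives clean labels. A trained teacher instead makes systematic errors, which a student could imitate. Our upper bounds allow this.

\begin{definition}[Diffuse teacher]
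Let $f_{\mathsf{weak}}:\R^d\to[-1,1]$ be a random function independent of the inputs. Given this function, each input $x$ independently receives a $\pm1$ label with mean $f_{\mathsf{weak}}(x)$. The teacher is $(\gamma,D)$-diffuse if $\nu(f_{\mathsf{weak}})=\gamma\theta+e$, where $\E\exp\ip ve\le\exp(\|v\|^2/2D)$ for all $v$.
\end{definition}

The noisy teacher is $(\gamma,\infty)$-diffuse. The linear classifier $\sgn\ip{\gamma\theta+\sqrt{1-\gamma^2}\,e}{g}$ is $(\gamma,D)$-diffuse if $e$ is a uniformly random unit vector in a $D$-dimensional subspace orthogonal to $\theta$. The definition places no condition on the nonlinear part of the teacher.

\subsection{Learning algorithm}\label{sec:alg}

Assume that $m$ exceeds a universal constant. Put $N=\lfloor m/4\rfloor$ and $h_0=\lfloor N/16\rfloor$, and let $C_0\ge1$ be a large universal constant.

\begin{procedure}[Two-stage distillation]\label{proc}
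The parameters are an index set $S\subseteq[N]$ and a threshold $t\ge0$.
\begin{enumerate}[label=\normalfont(\arabic*)]
\item Fit the averaging classifier $b$, the mean of $y_ax_a$ over $\lceil n/2\rceil$ labeled inputs. From the other inputs form two disjoint unlabeled batches $X,X'\in\R^{N\times d}$.
\item Let $A=XX^\top$ have eigenvalues $a_1\ge\dots\ge a_N$ and orthonormal eigenvectors $v_k$. Put $\tau=a_N$ and $\cK=\{k:a_k-\tau>C_0(a_{h_0+1}-\tau)\}$. Let $W$ have columns $\sqrt N X^\top v_k/(a_k-\tau)$ for $k\in\cK\cap S$.
\item Compute $\hat\alpha=(N-|\cK\cap S|+1)\,(W^\top X'^\top X'W)^{-1}W^\top b$.
\item Set the entries with $|\hat\alpha_k|\le t$ to zero, call the result $\tilde\alpha$, and return $x\mapsto\sgn\ip{W\tilde\alpha}{x}$.
\end{enumerate}
\end{procedure}

The procedure is equivariant and runs in polynomial time. Steps (2)--(4) see no labels. They use $b$ only through its logits $Xb$ on an unlabeled batch.

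\section{Main results}

For $J\subseteq[d]$, define the \emph{leakage} of direction $i$ out of $J$ by
\[
\ell_i(J)=\sum_{j\notin J}\frac{\lambda_j^2}{(\lambda_i-\lambda_j)^2},
\]
where $1/0=\infty$. In particular $\ell_i(J)=\infty$ for $i\notin J$. Define
\begin{equation}\label{eq:R}
R_J(\eps,m)=\eps|J|+\sum_{i}\theta_i^2\min\Big\{1,\frac{\ell_i(J)}m\Big\},\qquad R(\eps,m)=\min_{J\subseteq[d]}R_J(\eps,m).
\end{equation}
A student that fits the directions in $J$ pays $\eps$ for each. It also loses the part of the concept that $m$ inputs cannot separate from the other directions. Always $\min\{\eps,1\}\le R\le1$.

To exclude a learner that has the answer built in, we ask for success on a neighborhood of $\theta$. Let $\cN(\theta)$ be the set of unit vectors within distance $\sqrt\eps$ of the box $\{\theta':|\theta_j'|\le2|\theta_j|\text{ for all }j\}$. The learner may be tuned to the eigenvalues and to this set.

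\begin{theorem}[Main result]\label{thm:main}
Let the labels come from the noisy teacher with $\gamma\le0.99$, and put $\eps=1/(\gamma^2n)$. For every covariance and every concept $\theta$,
\[
\inf_{\text{\rm equivariant learners}}\ \sup_{\theta'\in\cN(\theta)}\E_{\theta'}\,\cL(\hat f)\ \asymp\ R(\eps,m).
\]
Along any sequence of problems, vanishing test error on $\cN(\theta)$ is therefore achievable if and only if $R(\eps,m)\to0$.
\end{theorem}

The upper bound holds for all diffuse teachers. At the price of one logarithm, it needs no knowledge of $\Sigma$, $\theta$ or $\gamma$.

\begin{theorem}[Generalization]\label{thm:upper}
Let the teacher be $(\gamma,D)$-diffuse with $\gamma\in(0,1]$, and put $\eps=\gamma^{-2}(1/n+1/D)$.
\begin{enumerate}[label=\normalfont(\roman*)]
\item For each $J\subseteq[d]$ there is a set $S_J$, not depending on $\Sigma$ or $\theta$, such that Procedure~\ref{proc} with $S=S_J$ and $t=0$ has $\E\cL\lesssim R_J(\eps,m)$.
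\item With $S=[N]$ and $t=C_1\sqrt{(1/n+1/D)\log m}$, for a large universal constant $C_1$, it has $\E\cL\lesssim R(\eps\log m,m)\le R(\eps,m)\log m$.
\end{enumerate}
\end{theorem}

The next bound holds at each single concept and includes clean labels.

\begin{theorem}[Random guessing]\label{thm:chance}
Let the labels come from the noisy teacher with any $\gamma\in(0,1]$, and put $\eps=1/(\gamma^2n)$. For every equivariant learner and every $M\ge1$,
\[
\E\cL(\hat f)\ge1-\sqrt{1-R(\eps/M,Mm)}-CM^{-1/6}.
\]
\end{theorem}

We apply these results to the bi-level ensemble. It has fixed parameters $p>1$, $0\le r<1$ and $0<q<p-r$, and dimension $d=\lfloor n^p\rfloor$. There are $s=\lfloor n^r\rfloor$ favored eigenvalues $\lambda_F=n^{-q}d/s$, and the others equal $\lambda_U=(1-n^{-q})d/(d-s)$. The concept lies in the favored eigenspace, and $m=\lfloor n^u\rfloor$. We call $u_*$ \emph{the threshold} if, as $n\to\infty$, Procedure~\ref{proc} has $\E\cL\to0$ for $u>u_*$, while every equivariant learner has $\E\cL\ge1-o(1)$ for $u<u_*$.

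\begin{corollary}[Bi-level ensemble]\label{cor:bilevel}
\leavevmode
\begin{enumerate}[label=\normalfont(\roman*)]
\item Let $0<u<p$ and $\gamma^2=n^{-\kappa}$ with $\kappa>0$. Suppose all $m$ inputs are labeled by the deterministic teacher $\sgn\ip{\gamma\theta+\sqrt{1-\gamma^2}\,e}{g}$, where $e$ is any unit vector in the unfavored eigenspace. The threshold is
\[
u_*=\max\{\kappa+r,\ 2(q+r)-p\}.
\]
\item Let $u\ge1$, and suppose $n$ of the inputs have clean labels. The threshold is $u_*=2(q+r)-p$.
\end{enumerate}
\end{corollary}

The teacher of \citet{WS} has the form in (i), up to a component of size $o(\gamma)$. Under its side conditions, their Theorem 3.2 places the MNI threshold at
\[
\kappa+\max\{r,\ 2(q+r)-p\},
\]
where $\kappa=q_{\mathsf{weak}}+r_{\mathsf{weak}}-1$ is the exponent their proof assigns to the teacher's squared correlation. When $2q+r>p$, interpolation thus needs $n^{\min\{\kappa,\,2q+r-p\}}$ times more weak labels than the best student. It pays the factor $1/\gamma^2$ to find the favored subspace, a task that needs no labels.

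Part (ii) gives an end-to-end statement when $1<2(q+r)-p<u$. Every equivariant model trained only on the $n$ clean examples is uncorrelated with the truth. Yet a student that sees only the logits of one such model on unlabeled inputs becomes perfect.

\begin{corollary}[Power laws]\label{cor:power}
Let $\lambda_j=j^{-\alpha}$ with $\alpha>1/2$, let $\theta=e_k$, and let $d\ge2k$ and $\eps\ge1/m$. With constants depending only on $\alpha$,
\[
R(\eps,m)\asymp\min\big\{1,\ \eps+k\sqrt{\eps/m}\big\}.
\]
In Theorem~\ref{thm:main} with $n=m$, vanishing error is achievable if and only if $m/(k/\gamma+1/\gamma^2)\to\infty$.
\end{corollary}

For comparison, fitting all of the top $k$ directions costs $\eps k$, which vanishes only when $m$ is much larger than $k/\gamma^2$.

We close with the random matrix inequality behind the upper bound.

\begin{theorem}[Localization]\label{thm:local}
Let $z_1,\dots,z_d$ be iid $N(0,I_N)$ and $\lambda_1\ge\dots\ge\lambda_d>0$. Let $v_1,\dots,v_N$ be orthonormal eigenvectors of $A=\sum_j\lambda_jz_jz_j^\top$, ordered by decreasing eigenvalue. Let $I\subseteq[d]$ be an interval, and let $I^+$ extend it by $|I|$ indices on each side. For every $i\in I$,
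\[
\E\sum_{k\notin I^+}\ip{v_k}{z_i}^2\lesssim|I|+\sum_{j\notin I}\frac{\lambda_j^2}{(\lambda_i-\lambda_j)^2}.
\]
\end{theorem}

\subsection{Technical overview}

The two halves of Theorem~\ref{thm:main} are the two sides of max-flow min-cut duality. Form a network in which direction $i$ supplies energy $\theta_i^2$ and direction $j$ can absorb at most $\eps$. Give the edge from $i$ to $j$ capacity $\theta_i^2\lambda_j^2/(m(\lambda_i-\lambda_j)^2)$. The minimum cut is $R(\eps,m)$.

A flow gives a lower bound. It prescribes rotations that move energy from $i$ to $j$. The edge capacities make these rotations hard to detect from the inputs, and the absorption limit makes them hard to detect from the labels. An equivariant learner must nevertheless follow them, so by the Cram\'er--Rao inequality its loss is at least a constant times the value of the flow.

A cut gives a student, provided that each direction $i$ stays close to the sample eigenvectors with index near $i$. Standard perturbation bounds do not show this, because the many distant eigenvalues can shift a sample eigenvalue by far more than the nearby gaps. We add the columns $z_j$ one at a time and move the spectral parameter to cancel each shift. The resolvent is then almost a martingale, and its quadratic variation is of the order of the leakage $\ell_i$.

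\section{Discussion}

\textbf{Modeling assumptions.}
We treat binary classification with Gaussian features. For other distributions, higher moments of the inputs can reveal structure that the covariance does not, so $R$ need not be a lower bound. The constant-factor lower bound also needs some label noise. For clean labels our converse is Theorem~\ref{thm:chance}.

\vskip3pt
\textbf{Systematic errors.}
The noisy teacher is diffuse, so Theorem~\ref{thm:main} also gives the minimax loss over all $(\gamma,n)$-diffuse teachers. A particular diffuse teacher could be more informative than this. Corollary~\ref{cor:bilevel}(i) shows that the bi-level teacher has the same threshold as the noisy one. If a teacher is biased, so that $\E\nu(f_{\mathsf{weak}})$ is not parallel to the truth, our student aims at the biased direction.

\vskip3pt
\textbf{Multiclass classification.}
With several classes, the labels of one class help to locate the subspace used by the others. Finding the analogue of \eqref{eq:R} in that setting is open.

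\appendix

\section{Preliminaries}

Appendix~\ref{app:local} proves Theorem~\ref{thm:local}, and Appendix~\ref{app:upper} deduces Theorem~\ref{thm:upper}. Appendix~\ref{app:lower} proves Theorems~\ref{thm:main} and~\ref{thm:chance}. Appendix~\ref{app:examples} proves the corollaries.

\paragraph{Notation.}
For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and nuclear norms. A scalar added to a matrix stands for that multiple of the identity. We write $X=Z\Lambda^{1/2}$, where $Z$ is standard Gaussian with columns $z_j$, so that $A=Z\Lambda Z^\top$.

\begin{fact}[Gaussian matrices]\label{fact:gauss}
Let $Y$ be an $a\times b$ standard Gaussian matrix and $\Theta$ a symmetric $a\times a$ matrix.
\begin{enumerate}[label=\normalfont(\alph*)]
\item If $b\le a$, the singular values of $Y$ lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.
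\item For $t\ge1$, we have $\|Y^\top\Theta Y-\tr\Theta\|\le Ct(\sqrt b\,\|\Theta\|_F+b\|\Theta\|)$ with probability at least $1-2e^{-tb}$. Applying this to $\Theta^2$ gives $\E\|\Theta Y\|^2\lesssim\|\Theta\|_F^2+b\|\Theta\|^2$.
\item If $b\le a$ and $v$ is a fixed unit vector, then $1/(v^\top(Y^\top Y)^{-1}v)\sim\chi^2_{a-b+1}$.
\end{enumerate}
\end{fact}

Part (a) is Corollary 5.35 of \citet{Vershynin}. Part (b) is Bernstein's inequality with a union bound over a $1/4$-net of the sphere in $\R^b$. Part (c) is Theorem 3.2.12 of \citet{Muirhead}.

\begin{fact}[Assouad's lemma; see \citealp{Tsybakov}, Section 2.7]\label{fact:assouad}
Form a family of parameter vectors by choosing, on each of several disjoint blocks of coordinates, one of two values at distance $\Delta_l$. Suppose that changing one block changes the law of the data by at most $C$ in KL divergence. Then every estimator has mean squared error $\gtrsim\sum_l\Delta_l^2$ at some member of the family.
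\end{fact}

\section{Tools for analyzing sample eigenvectors}\label{app:local}

We first show that a gap in the population spectrum produces a gap in the sample spectrum at the same index. We use the Hilbert norm $\|K\|_*^2=\|K\|_F^2+(\tr K)^2$, which satisfies $\|K\|_*\le\sqrt2\,\|K\|_1$.

\begin{lemma}[Gaps persist]\label{lem:gap}
Let $\mu_j$ be finitely many positive numbers different from $1$. Put $\delta_j=\mu_j/(1-\mu_j)$ and suppose $\ell=\sum_j\delta_j^2\le N/16$. Let $B=\sum_j\mu_jz_jz_j^\top$ and $w=N+\sum_j\delta_j$. There is an event $\cE$, determined by these $z_j$, such that:
\begin{enumerate}[label=\normalfont(\roman*)]
\item On $\cE$, the matrix $w-B$ is invertible and has exactly $\#\{j:\mu_j>1\}$ negative eigenvalues.
\item On $\cE$, the matrix $K=N(w-B)^{-1}-1$ satisfies $\|K\|_*^2\le N$.
\item $\Pr[\cE^c]\lesssim\ell/N$ and $\E[\one_\cE\|K\|_*^2]\lesssim\ell$.
\end{enumerate}
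\end{lemma}

\begin{proof}
Let $Y_j=N+\sum_{l\le j}(\delta_l-\mu_lz_lz_l^\top)$ and $K_j=NY_j^{-1}-1$. Then $K_0=0$, and the last $Y_j$ is $w-B$.

\emph{One step.} Condition on a past for which $Y_{j-1}$ is invertible and $\|K_{j-1}\|_*^2\le N$. Drop the index from $\mu_j,\delta_j,z_j$. The matrix $G=Y_{j-1}^{-1}$ satisfies $\|G\|_F\le2/\sqrt N$ and $|\tr G-1|\le1/\sqrt N$. Since $|\delta|\,\|G\|\le1/2$, the matrix $Y_{j-1}+\delta$ has the same inertia as $Y_{j-1}$. Its inverse $\bar G$ satisfies $\bar G-G=-\delta G\bar G$, so
\[
\|\bar G\|_F\le\frac4{\sqrt N},\qquad\|\bar G-G\|_1\le\frac{8|\delta|}N,\qquad|\tr\bar G-1|\le\frac3{\sqrt N}.
\]
Put $\chi=z^\top\bar Gz-1$ and $\psi=N\|\bar Gz\|^2$. Then $\E\chi^2\lesssim1/N$ and $\E\psi^2\lesssim1$. Call the step \emph{regular} if $|\delta\chi|\le1/2$. It is irregular with probability $O(\delta^2/N)$.

The matrix determinant lemma gives
\[
\frac{\det Y_j}{\det(Y_{j-1}+\delta)}=1-\mu z^\top\bar Gz=(1-\mu)(1-\delta\chi).
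\]
Subtracting $\mu zz^\top$ raises the number of negative eigenvalues by zero or one. In a regular step, $Y_j$ is therefore invertible, and this number rises exactly when $\mu>1$.

By the Sherman--Morrison formula, a regular step has $K_j-K_{j-1}=\Delta_0+\Delta_1$, where
\[
\Delta_0=N\delta\,(\bar Gzz^\top\bar G-G\bar G),\qquad
\Delta_1=\frac{N\delta^2\chi}{1-\delta\chi}\,\bar Gzz^\top\bar G.
\]
For all $z$ we have $\|\Delta_0\|_1\le|\delta|(\psi+8)$. The mean $\E\Delta_0=N\delta(\bar G-G)\bar G$ has nuclear norm at most $32\delta^2/\sqrt N$. By Cauchy--Schwarz, irregular steps contribute $O(\delta^2/\sqrt N)$ to $\E\|\Delta_0\|_1$. In a regular step, $\|\Delta_1\|_1\le2\delta^2|\chi|\psi\le|\delta|\psi$. Hence $\Delta=(\Delta_0+\Delta_1)\one\{\text{regular}\}$ satisfies
\[
\E\|\Delta\|_*^2\lesssim\delta^2,\qquad\|\E\Delta\|_*\lesssim\delta^2/\sqrt N.
\]
Expanding the square and using $\|K_{j-1}\|_*\le\sqrt N$, we get
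\begin{equation}\label{eq:step}
\E\|K_{j-1}+\Delta\|_*^2\le\|K_{j-1}\|_*^2+C\delta^2.
\end{equation}

\emph{Stopping.} Freeze the process $K_j$ just before its first irregular step, or just after its squared norm first exceeds $N$. Let $\cE$ be the event that neither happens. By \eqref{eq:step}, the final value of the frozen process has expected squared norm at most $C\ell$. By Markov's inequality it is frozen for having large norm with probability $O(\ell/N)$. It is frozen by an irregular step with probability $O(\sum_j\delta_j^2/N)$. All three claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Rescale so that $\lambda_i=1$. Write $I=\{k_0+1,\dots,k_0+h\}$ and $\ell=\ell_i(I)$. Let $P$ project onto the span of the $v_k$ with $k\notin I^+$. Since $\E\|z_i\|^2=N$, we may assume $h+\ell\le N/16$.

Apply Lemma~\ref{lem:gap} to $B=\sum_{j\notin I}\lambda_jz_jz_j^\top$, and condition on these columns, on the event $\cE$. Let $b_1\ge\dots\ge b_N$ be the eigenvalues of $B$. Exactly $k_0$ of them exceed $w$.

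\emph{Eigenvalues outside $I^+$ are far from $w$.} Put $\Gamma=2+\|K\|_F/\sqrt h$. The eigenvalues of $K$ are $N/(w-b_l)-1$, and fewer than $h$ of them exceed $\Gamma$ in absolute value. So fewer than $h$ of the $b_l$ satisfy $|w-b_l|<N/(\Gamma+1)$. The matrix $A-B$ is positive semidefinite of rank at most $h$, so $a_k\ge b_k$ and $a_{k+h}\le b_k$. It follows that $|a_k-w|\ge N/(\Gamma+1)$ when $k\le k_0-h$ or $k>k_0+2h$. Thus, for every vector $u$,
\begin{equation}\label{eq:quasi}
\|Pz_i\|\le\|z_i-u\|+\frac{\Gamma+1}N\,\|(w-A)u\|.
\end{equation}

\emph{An approximate eigenvector.} Obtain $K'$ from $K$ by setting to zero the eigenvalues that exceed $\Gamma$ in absolute value. Then
\[
\tfrac1N(w-B)(1+K')=1-Q,\qquad Q=(1+K)^{-1}(K-K').
\]
Here $Q$ has rank less than $h$, and $\|Q\|\le2$ because $\Gamma\ge2$. Since $\|K\|_*^2\le N$, the matrix $\Theta=(1+K')/N$ satisfies
\[
\|\Theta\|_F\le2/\sqrt N,\qquad\|\Theta\|\le4/\sqrt{Nh},\qquad|\tr\Theta-1|\le2\sqrt{h/N}.
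\]
Let $Z_I$ collect the columns in $I$, which are independent of the conditioning, and put $H=Z_I^\top\Theta Z_I$. Fact~\ref{fact:gauss}(b) gives $\E\|H-1\|^4\lesssim(h/N)^2$. So the event $\cE'=\{\|H-1\|\le1/2\}$ fails with probability $O(h/N)$.

On $\cE'$, set $y=H^{-1}e_i$ and $u=(1+K')Z_Iy$. Then $Z_I^\top u=Ne_i$, so $(A-B)u=Nz_i$. Consequently
\[
u-z_i=Z_I(y-e_i)+K'Z_Iy,\qquad\tfrac1N(w-A)u=Z_I(y-e_i)-QZ_Iy.
\]
We have $\|y\|\le2$ and $\|y-e_i\|\le2\|H-1\|$. Fact~\ref{fact:gauss} and Cauchy--Schwarz give
\[
\E[\one_{\cE'}\|Z_I(y-e_i)\|^2]\lesssim h,\qquad\E\|QZ_I\|^2\lesssim h,\qquad\E\|K'Z_I\|^2\lesssim\|K\|_F^2+h\Gamma^2.
\]
Since $h\Gamma^2\lesssim h+\|K\|_F^2$, inequality \eqref{eq:quasi} yields $\E[\one_{\cE'}\|Pz_i\|^2]\lesssim h+\|K\|_F^2$. Averaging over the other columns bounds the contribution of $\cE\cap\cE'$ by $O(h+\ell)$.

The complementary event has probability $O((h+\ell)/N)$. On it we use $\|Pz_i\|^2\le2N+(\|z_i\|^2-2N)_+$, and the last term has mean $O(1)$.
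\end{proof}

We now pass from intervals to an arbitrary cut.

\begin{lemma}\label{lem:select}
For every $J\subseteq[d]$ there is a set $S_J\subseteq[N]$, not depending on $\Sigma$ or $\theta$, such that $|S_J|\le12|J|$ and, for all $\eps\ge1/m$,
\[
\frac1N\,\E\sum_{k\notin S_J}\ip{v_k}{Z\theta}^2\lesssim R_J(\eps,m).
\]
\end{lemma}

\begin{proof}
Let $J'$ be the union of all intervals of $[d]$ in which $J$ has density greater than $1/2$. It contains $J$. A minimal subcover covers each point at most twice, so $|J'|\le4|J|$. Let $S_J$ be the union of $I^+\cap[N]$ over the maximal intervals $I$ of $J'$.

Fix such an $I$ and $i\in I$. The index just to the right of $I$, if there is one, is not in $J'$. So every interval starting there has at least as many points outside $J$ as inside. The weights $\lambda_j^2/(\lambda_i-\lambda_j)^2$ do not increase as $j$ moves away from $i$. By summation by parts, the total weight to the right of $I$ is at most twice the part of it outside $J$. The same holds on the left. Hence $\ell_i(I)\le2\ell_i(J)$.

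Changing the sign of one column of $Z$ leaves $A$ unchanged, so cross terms between columns have mean zero. By Theorem~\ref{thm:local} for $i\in J$, and the bound $\E\|z_i\|^2=N$ for all $i$,
\[
\frac1N\,\E\sum_{k\notin S_J}\ip{v_k}{Z\theta}^2
=\sum_i\frac{\theta_i^2}N\,\E\sum_{k\notin S_J}\ip{v_k}{z_i}^2
\lesssim\frac{|J|}N+\sum_i\theta_i^2\min\Big\{1,\frac{\ell_i(J)}N\Big\}.\qedhere
\]
\end{proof}

\section{Analyzing the student}\label{app:upper}

Lemma~\ref{lem:select} concerns the values of the concept on the sample. We next transfer it to fresh inputs. Let $V$ have columns $v_k$ for $k\in\cK$. Let $\Phi$ have columns $\sqrt N\Lambda Z^\top v_k/(a_k-\tau)$ for $k\in\cK$. These are the student's features written as linear functions of $g$. Put $\alpha^0=V^\top Z\theta/\sqrt N$.

\begin{lemma}\label{lem:frame}
There is an event $\cG$, determined by $Z$, with $\Pr[\cG^c]\le Ce^{-cN}$, such that:
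\begin{enumerate}[label=\normalfont(\roman*)]
\item On $\cG$, we have $\|\Phi\alpha\|\asymp\|\alpha\|$ for all $\alpha$.
\item $\E[\one_\cG\|\theta-\Phi\alpha^0\|^2]\lesssim R_J(\eps,m)$ for all $J$ and all $\eps\ge1/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split the coordinates into the head $H=\{j\le h_0\}$ and the tail $T$. Put $B=Z_T\Lambda_TZ_T^\top$ and
\[
\rho^2=\lambda_{h_0+1}^2+\frac1N\sum_{j>h_0}\lambda_j^2,
\]
with $\rho=0$ if $T$ is empty. Let $\cG$ be the event that the singular values of $Z_H$ lie in $[\sqrt N/2,2\sqrt N]$ and
\begin{equation}\label{eq:good}
\|\Lambda_TZ_T^\top\|\le C\sqrt N\rho,\qquad\|B-\tau\|\le CN\rho,\qquad cN\rho\le a_{h_0+1}-\tau\le CN\rho.
\end{equation}

\emph{The probability of $\cG$.} The condition on $Z_H$ is Fact~\ref{fact:gauss}(a). If $T$ is empty, every quantity in \eqref{eq:good} is zero. Otherwise the upper bounds follow from Fact~\ref{fact:gauss}(b), because $\tau$ and $a_{h_0+1}$ both lie between the extreme eigenvalues of $B$.

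For the lower bound, split the rows of $Z$ into halves $Z_1,Z_2$. Let $\mu$ be the $(h_0+1)$st largest eigenvalue of $Z_1\Lambda^2Z_1^\top$. Each of the following estimates fails with probability at most $Ce^{-cN}$. Keeping only the first $h_0+1$ columns gives $\mu\ge cN\lambda_{h_0+1}^2$. Keeping only the tail gives $\mu\ge\frac12\sum_{j>h_0}\lambda_j^2-CN\lambda_{h_0+1}^2$. Together these give $\mu\gtrsim N\rho^2$.

Now apply Fact~\ref{fact:gauss}(a) to $Z_2$ on the top $h_0+1$ right singular vectors of $Z_1\Lambda$. It shows that the $(h_0+1)$st singular value of $Z_1\Lambda Z_2^\top$ is $\gtrsim N\rho$. This matrix is a submatrix of $A-\tau$, whose $(h_0+1)$st singular value is $a_{h_0+1}-\tau$.

\emph{Part (i).} We have $A-\tau=Z_H\Lambda_HZ_H^\top+(B-\tau)$. So on $\cG$, for every $u$,
\begin{equation}\label{eq:norms}
\tfrac12\|(A-\tau)u\|-CN\rho\|u\|\ \le\ \sqrt N\,\|\Lambda Z^\top u\|\ \le\ 2\|(A-\tau)u\|+CN\rho\|u\|.
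\end{equation}
Take $u=\sqrt N\sum_{k\in\cK}\alpha_kv_k/(a_k-\tau)$. Then $\Lambda Z^\top u=\Phi\alpha$ and $\|(A-\tau)u\|=\sqrt N\|\alpha\|\ge cC_0N\rho\|u\|$. For large $C_0$ this proves (i).

\emph{Part (ii).} Write $\theta=\theta'+\theta''$, where $\theta'$ keeps the coordinates with $\lambda_i>\rho$. These all lie in $H$. By (i), the error $\theta''-\Phi V^\top Z\theta''/\sqrt N$ has second moment $O(\|\theta''\|^2)$ on $\cG$.

For $\theta'$, put $u=Z_H(Z_H^\top Z_H)^{-1}\Lambda_H^{-1}\theta'$. Then $\Lambda_HZ_H^\top u=\theta'$ and $\|u\|\le2\|\Lambda^{-1}\theta'\|/\sqrt N$. Also $Z\theta'=(A-\tau)u-(B-\tau)u$, which gives
\[
\theta'-\frac{\Phi V^\top Z\theta'}{\sqrt N}=(\theta'-\Lambda Z^\top u)+\Lambda Z^\top(1-VV^\top)u+\frac{\Phi V^\top(B-\tau)u}{\sqrt N}.
\]
Each term has norm $O(\sqrt N\rho\|u\|)$. For the first and third, use \eqref{eq:good} and (i). For the second, use \eqref{eq:norms} and the fact that $0\le a_k-\tau\lesssim N\rho$ for $k\notin\cK$. Therefore
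\begin{equation}\label{eq:approx}
\E[\one_\cG\|\theta-\Phi\alpha^0\|^2]\lesssim\sum_i\theta_i^2\min\{1,\rho^2/\lambda_i^2\}.
\end{equation}

If $|J|>h_0/2$, then $R_J\ge\eps|J|\gtrsim1$ and we are done. Otherwise fix $i$ and put $q_j=\min\{1,\lambda_j^2/\lambda_i^2\}$, with $q_j=0$ for $j>d$. This sequence is nonincreasing and $q_j\le\lambda_j^2/(\lambda_i-\lambda_j)^2$. Hence
\[
\ell_i(J)\ge\sum_{j>|J|}q_j\ge\frac{h_0}2q_{h_0+1}+\sum_{j>h_0}q_j\gtrsim N\min\{1,\rho^2/\lambda_i^2\}.
\]
Inserting this in \eqref{eq:approx} proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Divide $b$ and $t$ by $\sqrt{2/\pi}\,\gamma$, which does not change the output. Given the teacher, $y\ip vg$ is $O(\|v\|)$-subgaussian for each $v$. So $b=\Lambda^{1/2}(\theta+\zeta)$, where $\zeta$ is independent of $X,X'$ and $\E\exp\ip v\zeta\le\exp(C\eps\|v\|^2)$.

Let $\Phi_S=\Lambda^{1/2}W$ be the columns of $\Phi$ indexed by $\cK\cap S$. The output is $\sgn\ip{\Phi_S\tilde\alpha}{g}$, and its loss is at most $\min\{2,2\|\Phi_S\tilde\alpha-\theta\|^2\}$. Since $R_J\ge\min\{\eps,1\}\ge1/m$, we may discard events of probability $O(1/m)$. Condition on $Z$, on the event $\cG$.

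\emph{Estimation error.} Write $\Phi_S=QG^{1/2}$, where $G=\Phi_S^\top\Phi_S$ and $Q$ has orthonormal columns. The projection of $\theta$ on their span has coefficients $\alpha^*=G^{-1/2}Q^\top\theta$. The matrix $Y=X'\Lambda^{-1/2}Q$ is standard Gaussian and has at most $h_0$ columns. Put $\Omega=(N-|\cK\cap S|+1)(Y^\top Y)^{-1}$. Then
\[
\hat\alpha_k-\alpha_k^*=p_k^\top(\Omega-1)Q^\top\theta+\ip{Q\Omega p_k}{\zeta},\qquad p_k=G^{-1/2}e_k,\quad\|p_k\|\lesssim1.
\]
By Fact~\ref{fact:gauss}(c) and polarization, the first term has second moment $O(1/N)$, and it is $O(\sqrt{\log m/N})$ with probability $1-O(m^{-2})$. By Fact~\ref{fact:gauss}(a) we may discard the event $\|\Omega\|>4$. The second term is then $O(\sqrt\eps)$-subgaussian. So, off the discarded events,
\begin{equation}\label{eq:coef}
\E(\hat\alpha_k-\alpha_k^*)^2\lesssim\eps,\qquad\max_k|\hat\alpha_k-\alpha^*_k|\le C\sqrt{\eps\log m}.
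\end{equation}

\emph{Part (i).} Projection minimizes distance, so Lemma~\ref{lem:frame}(i) gives
\[
\|\Phi_S\hat\alpha-\theta\|^2\lesssim\|\hat\alpha-\alpha^*\|^2+\|\theta-\Phi\alpha^0\|^2+\sum_{k\in\cK\setminus S_J}(\alpha_k^0)^2.
\]
The three terms have means $O(R_J(\eps,m))$, by \eqref{eq:coef}, Lemma~\ref{lem:frame}(ii) and Lemma~\ref{lem:select} respectively.

\emph{Part (ii).} Now $\Phi_S=\Phi$. For large $C_1$, \eqref{eq:coef} gives $|\hat\alpha_k-\alpha_k^*|\le t/2$ for all $k$. Hence $|\tilde\alpha_k-\alpha_k^*|\le\min\{|\alpha_k^*|,3t/2\}$. Also $\|\alpha^*-\alpha^0\|\lesssim\|\theta-\Phi\alpha^0\|$. For every $J$ we obtain
\[
\|\Phi\tilde\alpha-\theta\|^2\lesssim t^2|S_J|+\|\theta-\Phi\alpha^0\|^2+\sum_{k\in\cK\setminus S_J}(\alpha_k^0)^2.
\]
Since $t^2\asymp\eps\log m$, the mean is $O(R_J(\eps\log m,m))$. Minimize over $J$.
\end{proof}

\section{Lower bounds for all students}\label{app:lower}

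We give the learner real \emph{scores} $\ip\theta{g_a}+\sigma\xi_a$ in place of its $n$ labels, and assume $\sigma^2/n\ge c\eps$. The noisy teacher's labels are the signs of such scores, with $\sigma^2=(1-\gamma^2)/\gamma^2$. So the assumption holds when $\gamma\le0.99$. The KL divergence between the data for two concepts $\theta,\theta'$ is $O(\|\theta-\theta'\|^2/\eps)$.

Fix an equivariant learner and write $\hat\nu=\nu(\hat f)$ and $\bar\nu=\E\hat\nu$. Since $|\hat f|\le1$,
\begin{equation}\label{eq:chow}
\|\hat\nu\|\le1,\qquad\|\hat\nu-\theta\|^2\le2\cL(\hat f).
\end{equation}

\begin{lemma}[Flows force variance]\label{lem:flow}
Let $M\ge1$ and $L=\{i:\theta_i^2>\eps/\sqrt M\}$. There are $F\in[0,1]$ and a vector $\omega$ supported on $L$, with $\ip\omega\theta=F$ and $\|\omega\|^2\le F$, such that
\begin{align}
R(\eps/M,Mm)&\le F+\eps|L|/M+\|\theta_{L^c}\|^2,\label{eq:cut}\\
|\ip\omega{\bar\nu}|&\lesssim M^{-1/4}\sqrt F\,\big(\E\|\hat\nu-\bar\nu\|^2+1/m\big)^{1/2}.\label{eq:cr}
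\end{align}
\end{lemma}

\begin{proof}
\emph{The flow.} For $i\in L$ and $j\notin L$, put $\eta_{ij}=\lambda_i/\lambda_j-1$. Choose numbers $\pi_{ij}\ge0$ maximizing $F=\sum_{i,j}\pi_{ij}$ subject to
\[
\sum_j\pi_{ij}\le\theta_i^2,\qquad\pi_{ij}\eta_{ij}^2\le\frac{\theta_i^2}{Mm},\qquad F_j:=\sum_i\pi_{ij}\le\frac\eps M.
\]
By the max-flow min-cut theorem,
\[
F=\min_{J\subseteq L^c}\Big[\frac{\eps|J|}M+\sum_{i\in L}\theta_i^2\min\Big\{1,\frac{\ell_i(J\cup L)}{Mm}\Big\}\Big].
\]
Using $J\cup L$ in \eqref{eq:R} gives \eqref{eq:cut}. Define $\omega_i=\sum_j\pi_{ij}/\theta_i$ for $i\in L$. Then $\ip\omega\theta=F$ and $\|\omega\|^2\le F$.

\emph{One rotation.} Fix $j\notin L$. Put $\alpha_i=\pi_{ij}/\theta_i$ for $i\in L$ and $\alpha_i=0$ otherwise. The constraints give
\begin{equation}\label{eq:alpha}
\ip\alpha\theta=F_j,\qquad\|\alpha\|^2\le F_j,\qquad\sum_i\alpha_i^2\eta_{ij}^2\le\frac{F_j}{Mm}.
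\end{equation}
Let $w_i=\alpha_i\sqrt{\lambda_i/\lambda_j}$, $\Xi=e_jw^\top-we_j^\top$ and $U_t=\exp(t\Xi)$. Let $P_t$ be the law of the data after all inputs are multiplied by $U_t$. Under $P_t$ the covariance is $U_t\Lambda U_t^\top$, and the scores have regression vector $U_t\Lambda^{-1/2}\theta$.

Write $\varphi$ for the density of $N(0,\Lambda)$. At $t=0$,
\[
\frac d{dt}\log\varphi(U_tx)=-g_j\sum_i\alpha_i\eta_{ij}g_i,\qquad
\frac d{dt}\frac{(U_tx)_j}{\sqrt{\lambda_j}}=\sum_i\alpha_i(1+\eta_{ij})g_i.
\]
The scores contribute $(n/\sigma^2)\|\Lambda^{1/2}\Xi\Lambda^{-1/2}\theta\|^2$ to the Fisher information. So the Fisher information of $P_t$ at $t=0$ is
\[
\mathcal I_j=m\sum_i\alpha_i^2\eta_{ij}^2+\frac n{\sigma^2}\Big(\ip\alpha\theta^2+\theta_j^2\sum_i\alpha_i^2(1+\eta_{ij})^2\Big)\lesssim\frac{F_j}{\sqrt M}.
\]
The last step uses \eqref{eq:alpha}, $F_j\le\eps/M$ and $\theta_j^2\le\eps/\sqrt M$.

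Regard $\hat\nu_j$ as a bounded statistic, always computed with the fixed covariance $\Lambda$. Let $\bar f$ be the mean of $\hat f$ under $P_0$. Equivariance and a change of variables give
\[
\E_{P_t}\hat\nu_j=\sqrt{\pi/2}\int\bar f(x)\,\frac{(U_tx)_j}{\sqrt{\lambda_j}}\,\varphi(U_tx)\,dx.
\]
Differentiating,
\[
\frac d{dt}\Big|_{t=0}\E_{P_t}\hat\nu_j=\ip\alpha{\bar\nu}-\sum_i\alpha_i\eta_{ij}T_{ij},\qquad T_{ij}=\sqrt{\pi/2}\;\E[\bar f(x)\,g_i(g_j^2-1)].
\]
The Cram\'er--Rao inequality bounds the absolute value of this derivative by $\sqrt{\mathcal I_j\Var\hat\nu_j}$. Thus
\[
|\ip\alpha{\bar\nu}|\lesssim M^{-1/4}\sqrt{F_j}\,\Big(\Var\hat\nu_j+\frac1m\sum_{i\in L}T_{ij}^2\Big)^{1/2}.
\]

\emph{Summing.} The functions $g_i(g_j^2-1)$ with $i\ne j$ are orthogonal and have squared norm $2$. Bessel's inequality gives $\sum_{i,j}T_{ij}^2\le\pi$. The vectors $\alpha$ sum over $j$ to $\omega$, so Cauchy--Schwarz proves \eqref{eq:cr}.
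\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} If $\eps\ge1$, then $R=1$ and there is nothing to prove. Otherwise take $J$ optimal for $\theta$. For each $\theta'\in\cN(\theta)$, the value of $R_J$ at $\theta'$ is at most $8R+2\eps\le10R$. Apply Theorem~\ref{thm:upper}(i).

\emph{Lower bound.} Let $\cL^*$ be the supremum of the learner's expected loss on $\cN(\theta)$. By \eqref{eq:chow}, $\hat\nu$ estimates the concept with mean squared error at most $2\cL^*$. Fact~\ref{fact:assouad}, applied to $\theta$ and one unit vector at distance $\min\{\sqrt\eps,1\}$ from it, gives $\cL^*\gtrsim\min\{\eps,1\}$. So we may assume $\eps<1$, and then $1/m\le\eps\lesssim\cL^*$.

Apply Lemma~\ref{lem:flow} with $M=1$. Since $F\le|\ip\omega{\bar\nu}|+\sqrt F\,\|\theta-\bar\nu\|$, inequality \eqref{eq:cr} gives
\[
F\lesssim\E\|\hat\nu-\theta\|^2+1/m\lesssim\cL^*.
\]

For the other terms of \eqref{eq:cut}, we apply Fact~\ref{fact:assouad} again. Each coordinate outside $L$ is a block whose sign may be flipped. The coordinates in $L$ are grouped into $\lfloor|L|/2\rfloor$ pairs, and each pair may be rotated so that it moves by $\sqrt\eps/2$. All resulting vectors lie in $\cN(\theta)$, and changing one block costs $O(1)$ in KL divergence. Hence $\|\theta_{L^c}\|^2+\eps\lfloor|L|/2\rfloor\lesssim\cL^*$. Now \eqref{eq:cut} gives $R\lesssim\cL^*$.
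\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chance}]
\emph{Noisy scores.} Use the notation of Lemma~\ref{lem:flow}. Reflection in coordinate $j$ preserves $\Lambda$ and flips the sign of $\theta_j$. By equivariance, it changes the law of $\hat\nu_j$ to that of $-\hat\nu_j$. For laws $P,Q$ and a statistic $T$, Cauchy--Schwarz and the bound of squared Hellinger distance by KL divergence give
\[
(\E_PT-\E_QT)^2\le2\,\mathrm{KL}(P\|Q)\,(\E_PT^2+\E_QT^2).
\]
Hence $\bar\nu_j^2\lesssim(\theta_j^2/\eps)\,\E\hat\nu_j^2$. Summing over $j\notin L$ gives $\|\bar\nu_{L^c}\|\lesssim M^{-1/4}$.

Since $|L|\le\sqrt M/\eps$, inequality \eqref{eq:cut} gives
\[
\|\theta_L-\omega\|^2\le\|\theta_L\|^2-F\le1-R(\eps/M,Mm)+M^{-1/2}.
\]
Decompose $\theta=\omega+(\theta_L-\omega)+\theta_{L^c}$ and use \eqref{eq:cr} and \eqref{eq:chow}. This yields
\begin{equation}\label{eq:converse}
\ip\theta{\bar\nu}\le\sqrt{1-R(\eps/M,Mm)}+CM^{-1/4},
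\end{equation}
which proves the theorem for $\gamma^2\le1/2$.

\emph{Nearly clean labels.} Let $\gamma^2>1/2$. We may assume $M\ge8$. We enumerate labelings, as in \citet{Hopkins}. Build a new learner that receives $m$ unlabeled inputs and $n'=\lfloor M^{1/3}\rfloor n$ further inputs with scores of noise level $\sigma=1$. It runs the given learner on the $m$ inputs once for each of the $2^n$ possible labelings. It returns the classifier that maximizes the empirical mean of its product with the $n'$ scores.

This learner is equivariant. One of the labelings is the teacher's. By the subgaussian maximal inequality, the new learner's value of $\ip\theta{\bar\nu}$ is at least the old one minus $C\sqrt{n/n'}=O(M^{-1/6})$.

Apply \eqref{eq:converse} to the new learner with $\eps'=1/n'$, $m'=m+n'$ and $M'=M^{2/3}/2$. We have $\eps'/M'\ge\eps/M$ and $M'm'\le Mm$. Since $R$ increases in its first argument and decreases in its second, the theorem follows.
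\end{proof}

\section{Evaluating the cut}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
A set $J$ that omits a favored index costs at least $1$. If it contains them all, its cost is concave in the number of unfavored indices it contains. So for $\eps\ge1/m$,
\begin{equation}\label{eq:bilevel}
R(\eps,m)=\min\Big\{1,\ \eps s+\frac{(d-s)\lambda_U^2}{m(\lambda_F-\lambda_U)^2},\ \eps d\Big\}\asymp\min\Big\{1,\ \eps n^r+\frac{n^{2(q+r)-p}}m\Big\}.
\end{equation}
In (i) take $\eps=1/(\gamma^2m)\asymp n^{\kappa-u}$, and in (ii) take $\eps=1/n$. Above the stated threshold, $R$ is polynomially small. Below it, the exact formula shows that $R(\eps/M,Mm)=1$ for large $n$, when $M$ is a small enough power of $n$. Part (ii) now follows from Theorems~\ref{thm:upper} and~\ref{thm:chance}.

For (i), rotations of the unfavored eigenspace preserve $\Sigma$ and $\theta$. So an equivariant learner has the same expected loss for every $e$, and we may draw $e$ at random. If $e$ is uniform on the unit sphere of that eigenspace, the teacher is $(\gamma,d-s)$-diffuse. Since $u<p$, Theorem~\ref{thm:upper} gives the positive claim.

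For the converse, draw $e$ uniformly from the unit sphere of $D=\lfloor(d-s)/2\rfloor$ unfavored coordinates. Let $Z_1\in\R^{m\times D}$ hold these coordinates of the whitened inputs. For $m\le D/2$, the first $m$ coordinates of a uniform unit vector in $\R^D$ are within $O(m/D)$ of $N(0,I_m/D)$ in total variation \citep{DF}. So, given the inputs, $Z_1e$ is within $o(1)$ of $N(0,Z_1Z_1^\top/D)$. Moreover $Z_1Z_1^\top/D\succeq I_m/2$ with probability $1-o(1)$.

Consider the problem with these $D$ coordinates deleted, and with scores of noise variance $\sigma^2=(1-\gamma^2)/(2\gamma^2)$. A learner for this problem can generate $Z_1$, add Gaussian noise of covariance $\sigma^2(2Z_1Z_1^\top/D-I_m)$ to its scores, and take signs. This reproduces the original data up to $o(1)$ in total variation. It then runs the given learner and averages the resulting classifier over the deleted coordinates of the test point, which preserves the loss.

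The new learner is equivariant, and the reduced problem still has $R(\eps/M,Mm)=1$. So \eqref{eq:converse} gives $\E\cL\ge1-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The weight of $j$ in $\ell_k$ is $((j/k)^\alpha-1)^{-2}$. It is $\asymp k^2/(j-k)^2$ for $j\le2k$ with $j\ne k$, and the weights with $j>2k$ sum to $O(k)$.

For the upper bound take $J=\{j:|j-k|<h\}$, where $h=\lceil k/\sqrt{\eps m}\rceil\le k$. Then $R_J\lesssim\eps h+k^2/(hm)\lesssim\eps+k\sqrt{\eps/m}$.

For the lower bound we may assume $k\in J$, since otherwise $R_J\ge1$. Put $h=|J|$, so that $R_J\ge\eps h\ge\eps$. If $h\ge k/2$, then $\eps h\gtrsim k\sqrt{\eps/m}$. Otherwise at least $h$ of the indices $k+1,\dots,k+2h$ lie outside $J$, so $\ell_k(J)\gtrsim k^2/h$. By the inequality of arithmetic and geometric means, $R_J\gtrsim\min\{1,k\sqrt{\eps/m}\}$. The last claim follows on setting $\eps=1/(\gamma^2m)$.
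\end{proof}

\end{document}
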